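\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\Ima}{Im}
\DeclareMathOperator{\diag}{diag}
\newcommand{\C}{\mathbb{C}}

\title{The worst-case displacement rank of Moore--Penrose inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pseudo-inversion at most doubles the displacement rank of a matrix having a
suitable symmetry. This paper studies the best bound that is valid without
symmetry, for Stein and Sylvester displacements with displacement matrices $Z$
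and $N$ of orders $m$ and $n$. Let $\kappa(Z)$ be the least rank of
$Z^*b(Z)-a(Z)$ over linearly independent polynomials $a,b$ of degree at most
one. If a matrix has displacement rank $k$, its Moore--Penrose inverse has
displacement rank at most $2k+\kappa(Z)+\kappa(N)$. We prove that this is the
exact worst case whenever $Z$ and $N$ are nonderogatory and
$2\le k\le\min(m,n)/6-1-\max(\kappa(Z),\kappa(N))$. For all nonderogatory
$Z,N$ of order at least 6 and all $k\ge1$, the worst case is found within an
absolute constant factor. For nonderogatory $Z,N$ of order at least 24, the
bound $2k$ holds for all matrices if and only if each of $Z$ and $N$ is normal
with its spectrum on a line or a circle.
\end{abstract}

\noindent{\bf AMS subject classifications.} 15A03, 15A09, 15B05, 65F20.

\section{Introduction}
Least squares problems in deconvolution, linear prediction and rational fitting
lead to matrices that are close to Toeplitz, Hankel, Vandermonde or Cauchy
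form. The closeness is measured by the rank $\delta\{A\}$ of $A-ZAN$ or of
$ZA-AN$, for simple matrices $Z$ and $N$ \cite{KKM79,HR84}. This displacement
rank governs the cost of storing and applying $A$, and inversion leaves it
unchanged. When $A$ is rectangular or singular, the inverse is replaced by the
Moore--Penrose (MP) pseudo-inverse $A^+$, and the displacement rank may grow.
The question is by how much.

Comon \cite[Theorem 5.1]{C95} proved for the displacement $A-ZAN$ that
\begin{equation}\label{eq:comon}
\delta\{A^+\}\le 2\,\delta\{A\},
\end{equation}
provided that $A$ is real and square, and that $PAP^*=A^*$ and $PZP=N$ for some
orthogonal $P$. Heinig and Hellinger \cite{HH94} bounded $\delta\{A^+\}$,
without symmetry, by the sum of the displacement ranks of $A$ and $A^*$, and
treated more general displacement operators as well. Their estimates are the
closest earlier results. They have been carried over to weighted, Drazin and
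DMP inverses \cite{CW04,DWQ04,ZY22}, and explicit formulas for Toeplitz
matrices continue to appear \cite{BH26}. To our knowledge, these works do not
determine the best bound for a given pair $(Z,N)$, nor the pairs for which
structure survives pseudo-inversion.

Both questions are addressed here. We first replace the inequalities by an
identity for $\delta\{A^+\}$, which holds for all $A$, $Z$ and $N$ and implies
(\ref{eq:comon}). The main result, Theorem~\ref{th:main}, states that for
nonderogatory $Z$ and $N$, of orders $m$ and $n$,
\begin{equation}\label{eq:intro}
\max_{\delta\{A\}=k}\delta\{A^+\}=2k+\kappa(Z)+\kappa(N)
\quad\text{if}\quad
2\le k\le\tfrac16\min(m,n)-1-\max(\kappa(Z),\kappa(N)).
\end{equation}
The integer $\kappa$, defined in section~2, equals 1 for a shift matrix. For a
diagonal matrix with distinct entries, it counts the entries that lie off the
best line or circle. The upper bound in (\ref{eq:intro}) can also be derived by
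the method of \cite{HH94}. What is new is that it is attained for each such
pair $(Z,N)$.

Outside the range of (\ref{eq:intro}), the worst case for nonderogatory $Z,N$
is obtained within a constant factor. This shows that the factor 2 of
(\ref{eq:comon}) is universal in the following sense. Either some matrix of
displacement rank at most one has a pseudo-inverse of displacement rank at least of the
order of $\sqrt{\min(m,n)}$, or (\ref{eq:comon}) holds for all matrices up to
an additive term, which is controlled by the matrices of displacement rank at most one.

Section 2 fixes the notation. The identity and the upper bounds are proved in
section 3. Section 4 gathers facts about Krylov spaces, which are used in
section 5 to build extremal matrices.

\section{Definitions and first properties}
Matrices are complex, and $({}^*)$ is the conjugate transposition. The sizes of
$A$, $Z$ and $N$ are $m\times n$, $m\times m$ and $n\times n$, and
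$\nu=\min(m,n)$. The pair $(Z,N)$ is called the pattern.

\begin{definition}
Let $D_{Z,N}$ be either of the two operators
$$\nabla_{Z,N}A=A-ZAN\quad\text{(Stein)},\qquad
\Delta_{Z,N}A=ZA-AN\quad\text{(Sylvester)},$$
and let $\delta_{Z,N}\{A\}=\rank D_{Z,N}A$. We write $\delta\{A\}$ for
$\delta_{Z,N}\{A\}$ and $\delta\{A^+\}$ for $\delta_{N,Z}\{A^+\}$. The
\emph{worst case} of the pattern is
$$f(k)=\max\{\delta\{A^+\}:\ \delta\{A\}\le k\}.$$
\end{definition}

Statements that do not name the operator hold for both.

\begin{definition}
For a square matrix $W$ and a subspace $M$, let $L_W(M)=\{u\in M: Wu\in M\}$.
The \emph{defect} of $M$ under $W$ is
$$\beta_W(M)=\dim(M+WM)-\dim M=\dim M-\dim L_W(M).$$
\end{definition}

\begin{definition}
A pair of polynomials $(a,b)\ne(0,0)$ has \emph{degree}
$d=\max(\deg a,\deg b)$, \emph{residual}
$$E_{a,b}=Z^*b(Z)-a(Z),$$
and \emph{weight} $d+\rank E_{a,b}$. Let $\kappa_d(Z)$ be the least rank of the
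residual of a coprime pair of degree $d$, and put
$$\kappa(Z)=\kappa_1(Z),\qquad
\gamma_k(Z)=\min_{d\ge0}\,\bigl(kd+\kappa_d(Z)\bigr).$$
\end{definition}

Matrices with a residual of small rank are familiar from the theory of short
Arnoldi recurrences \cite{BM00,L07,BMV17}. See also \cite{DPRV18} for Hermitian
or unitary plus low rank matrices.

\begin{property}\label{pr:kappa}
(i) $\kappa_d(Z^*)=\kappa_d(Z)$.

(ii) $\kappa_d(Z)$ is unchanged if $Z$ is replaced by $\alpha Z+\eta I$ with
$\alpha\ne0$, or by $Z^{-1}$ when it exists.

(iii) $\kappa(Z)=0$ if and only if $Z$ is normal with its spectrum on a line or
a circle. If $Z$ is normal with distinct eigenvalues, $\kappa(Z)$ is the least
number of eigenvalues lying off a line or a circle.
\end{property}

\begin{proof}
Let $(a,b)$ be coprime of degree $d$, and $E=E_{a,b}$. If $Eu=0$ and $b(Z)u=0$,
then $a(Z)u=0$, so $u=0$ by B\'ezout's identity. Hence
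\begin{equation}\label{eq:inj}
b(Z)\text{ is injective on }\Ker E.
\end{equation}

(i) Since $(b(Z)Z^*-a(Z))\,b(Z)=b(Z)E$, the matrix $b(Z)Z^*-a(Z)$ has a kernel
at least as large as that of $E$. Take adjoints, and let a bar denote
conjugation of the coefficients. This gives
\begin{equation}\label{eq:adj}
\rank\bigl(Z\,\bar b(Z^*)-\bar a(Z^*)\bigr)\le\rank E.
\end{equation}
Thus $\kappa_d(Z^*)\le\kappa_d(Z)$, and equality follows by symmetry.

(ii) The pair defined by $b'(\alpha z+\eta)=b(z)$ and
$a'(\alpha z+\eta)=\bar\alpha a(z)+\bar\eta b(z)$ has residual $\bar\alpha E$
for $\alpha Z+\eta I$. The pair $(z^db(1/z),z^da(1/z))$ has residual
$-(Z^*)^{-1}EZ^{-d}$ for $Z^{-1}$. Both pairs are coprime of degree $d$, and
both substitutions can be reversed.

(iii) If $E=0$, then $Z^*=a(Z)b(Z)^{-1}$ by (\ref{eq:inj}), so $Z$ is normal.
For normal $Z$, the rank of $E$ is the number of eigenvalues that violate
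$\bar z\,b(z)=a(z)$. When $d=1$, the real or the imaginary part of this
equation confines $z$ to a line or a circle. Conversely, every line and every
circle has an equation of this form with $d=1$.
\end{proof}

The next lemma reduces $\nabla$ to $\Delta$ by a linear fractional
substitution, a device also used in \cite{HH94}.

\begin{lemma}\label{le:moebius}
Let $\alpha\neq0$ be a real number such that $Z-\alpha I$ and $I-\alpha N$ are
invertible. Put $Z'=(Z-\alpha I)^{-1}$ and $N'=N(I-\alpha N)^{-1}$. Then, for
all $A$ and $B$,
$$\delta^\nabla_{Z,N}\{A\}=\delta^\Delta_{Z',N'}\{A\},\qquad
\delta^\nabla_{N,Z}\{B\}=\delta^\Delta_{N',Z'}\{B\}.$$
Moreover $\kappa_d(Z')=\kappa_d(Z)$ and $\kappa_d(N')=\kappa_d(N)$, and $Z',N'$
are nonderogatory if $Z,N$ are.
\end{lemma}

\begin{proof}
We have $(Z-\alpha I)(Z'A-AN')(I-\alpha N)=A-ZAN$ and
$(I-\alpha N)(N'B-BZ')(Z-\alpha I)=NBZ-B$. Since
$\alpha N'=(I-\alpha N)^{-1}-I$, both $Z'$ and $N'$ arise from the operations
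of Property~\ref{pr:kappa}(ii). These operations preserve the dimensions of the
eigenspaces.
\end{proof}

\section{A formula and its consequences}
Upper estimates of $\delta\{A^+\}$ by a sum of three terms go back to
\cite{HH94}. The splitting becomes exact if the displaced matrix is compressed
to the right subspaces.

\begin{theorem}\label{th:identity}
Let $A$, $Z$ and $N$ be arbitrary. Denote by $\Pi_A$ and $\Pi'_A$ the
orthogonal projectors onto $L_{Z^*}(\Ima A)$ and $L_N(\Ima A^*)$. Then
\begin{equation}\label{eq:identity}
\delta\{A^+\}=\beta_{Z^*}(\Ima A)+\beta_N(\Ima A^*)
+\rank\bigl(\Pi_A\,(D_{Z,N}A)\,\Pi'_A\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Choose orthonormal bases adapted to $\C^m=\Ima A\oplus\Ker A^*$ and
$\C^n=\Ima A^*\oplus\Ker A$. Then $A=\diag(\Sigma,0)$ and
$A^+=\diag(\Sigma^{-1},0)$. Partition $Z$ and $N$ accordingly, and let $C$ be
the leading block of $D_{Z,N}A$. We claim that
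\begin{equation}\label{eq:border}
\delta\{A^+\}=\rank\begin{pmatrix}C&Z_{12}\\N_{21}&0\end{pmatrix}.
\end{equation}
For $\Delta$, we have $C=Z_{11}\Sigma-\Sigma N_{11}$, and the matrix in
(\ref{eq:border}) equals $\diag(-\Sigma,I)(NA^+-A^+Z)\diag(\Sigma,I)$. For
$\nabla$, we have $C=\Sigma-Z_{11}\Sigma N_{11}$. In the matrix
$$\begin{pmatrix}\Sigma&Z_{11}&Z_{12}\\N_{11}&\Sigma^{-1}&0\\N_{21}&0&0
\end{pmatrix},$$
the Schur complement of $\Sigma$ is $A^+-NA^+Z$, and that of $\Sigma^{-1}$ is
the matrix in (\ref{eq:border}). The two complements have the same rank, which
proves the claim.

By the formula of Marsaglia and Styan \cite{MS74}, the rank in
(\ref{eq:border}) equals $\rank Z_{12}+\rank N_{21}+\rank(QCQ')$, where $Q$ and
$Q'$ are the orthogonal projectors onto $\Ker Z_{12}^*$ and $\Ker N_{21}$.
These kernels are $L_{Z^*}(\Ima A)$ and $L_N(\Ima A^*)$, so the three terms are
those of (\ref{eq:identity}).
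\end{proof}

\begin{corollary}\label{co:known}
For all $A$, $Z$ and $N$,
\begin{align}
\beta_Z(\Ima A)+\beta_{N^*}(\Ima A^*)&\le\delta\{A\},\label{eq:defects}\\
\delta\{A^+\}&\le\delta\{A\}+\delta_{N,Z}\{A^*\}.\label{eq:HH}
\end{align}
\end{corollary}

\begin{proof}
Theorem~\ref{th:identity}, applied to $A^+$ and the pattern $(N,Z)$, gives
(\ref{eq:defects}). By (\ref{eq:defects}) for $A^*$ and $(N,Z)$, the first two
terms of (\ref{eq:identity}) add up to at most $\delta_{N,Z}\{A^*\}$. The third
is at most $\delta\{A\}$.
\end{proof}

Inequality (\ref{eq:HH}) is the bound of \cite{HH94}. Under the hypotheses of
(\ref{eq:comon}) we have $A^*=PAP^*=P^*AP$, hence
$\nabla_{N,Z}A^*=P(\nabla_{Z,N}A)P^*$, so (\ref{eq:comon}) follows too.

\begin{example}
The symmetry cannot simply be dropped from (\ref{eq:comon}). Let $S$ be the
lower shift of order 4 and $A=(e_2+e_4)e_3^*+e_3e_4^*$. Then
$A-SAS^*=(e_2+e_4)e_3^*$ has rank 1, whereas
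$$A^+-S^*A^+S=-\tfrac12e_2(e_1+e_3)^*+\tfrac12e_3(e_4-e_2)^*+e_4e_3^*$$
has rank 3. The three terms of (\ref{eq:identity}) are 2, 1 and 0.
\end{example}

\begin{theorem}\label{th:upper}
For all $A$, $Z$, $N$ and all $k\ge1$,
\begin{align}
\delta\{A^+\}&\le2\,\delta\{A\}+\kappa(Z)+\kappa(N),\label{eq:upper}\\
f(k)&\le k+\gamma_k(Z)+\gamma_k(N).\label{eq:upperk}
\end{align}
The term $\kappa(N)$ can be omitted from (\ref{eq:upper}) if $A$ has full column
rank, and the term $\kappa(Z)$ if $A$ has full row rank.
\end{theorem}

The proof uses a lemma which, for Krylov spaces, is the principle behind the
recurrences of \cite{BM00,BMV17}.

\begin{lemma}\label{le:defect}
For every subspace $M$ and every $d\ge0$,
$\beta_{Z^*}(M)\le d\,\beta_Z(M)+\kappa_d(Z)$.
\end{lemma}

\begin{proof}
Let $M_i=\{u: u,Zu,\dots,Z^iu\in M\}$. The space $M_{i+1}$ is the kernel of the
map $u\mapsto Z^{i+1}u$ from $M_i$ to $(M+ZM)/M$. So $M_d$ has codimension at
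most $d\beta_Z(M)$ in $M$. Take a coprime pair $(a,b)$ of degree $d$ whose
residual $E$ has rank $\kappa_d(Z)$. For $u\in M_d\cap\Ker E$, both $b(Z)u$ and
$Z^*b(Z)u=a(Z)u$ lie in $M$. By (\ref{eq:inj}),
$$\dim L_{Z^*}(M)\ge\dim(M_d\cap\Ker E)\ge\dim M-d\beta_Z(M)-\kappa_d(Z).
\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Apply the lemma to $Z$ and to $N^*$ in (\ref{eq:identity}), and use
Property~\ref{pr:kappa}(i). For all $d,e\ge0$,
$$\delta\{A^+\}\le\delta\{A\}+d\,\beta_Z(\Ima A)+e\,\beta_{N^*}(\Ima A^*)
+\kappa_d(Z)+\kappa_e(N).$$
Now use (\ref{eq:defects}). The choice $d=e=1$ gives (\ref{eq:upper}), and
minimizing over $d$ and $e$ gives (\ref{eq:upperk}). If $\Ima A$ or $\Ima A^*$
is the whole space, the corresponding defect in (\ref{eq:identity}) is zero.
\end{proof}

\section{The defect of Krylov spaces}
This section provides the subspaces on which Lemma~\ref{le:defect} is sharp.
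Here $Z$ is nonderogatory, that is, it has a cyclic vector. Then $Z^*$ is
nonderogatory too, and
\begin{equation}\label{eq:nonder}
\rank F(Z)\ge m-\deg F\quad\text{for every polynomial }F\ne0.
\end{equation}
In particular $\kappa_0(Z)\ge m-1$, so that $\gamma_k(Z)\ge\min(k,m-1)$.

We write $K_s(Z,x)=[x,Zx,\dots,Z^{s-1}x]$. A property is \emph{generic} if it
holds outside a proper algebraic subset of the parameter space. Finitely many
generic properties can be satisfied together, and by real parameters.

\begin{lemma}\label{le:sep}
If $ab'\ne a'b$, the weights of $(a,b)$ and $(a',b')$ add up to at least $m$.
Consequently $\gamma_1(Z)=1+\kappa(Z)$ whenever $1+\kappa(Z)\le m/2$.
\end{lemma}

\begin{proof}
For $F=ab'-a'b$ we have $F(Z)=E_{a',b'}\,b(Z)-E_{a,b}\,b'(Z)$, and
(\ref{eq:nonder}) gives the first claim. Coprime pairs of different degrees are
not proportional. Hence $d+\kappa_d(Z)\ge m-1-\kappa(Z)$ for $d\ne1$, which
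gives the second.
\end{proof}

\begin{lemma}\label{le:wronski}
Let $E$ have $m$ columns and let $s_1,\dots,s_k\ge0$. For generic
$x_1,\dots,x_k$,
$$\rank E\,[K_{s_1}(Z,x_1),\dots,K_{s_k}(Z,x_k)]=\min(s_1+\dots+s_k,\rank E).$$
\end{lemma}

\begin{proof}
It suffices to find one tuple reaching this rank. Let $k=1$ and
$t=\min(s_1,\rank E)$, and let $E_0$ consist of $t$ independent rows of $E$. If
$x$ is cyclic, the vectors $e^{\zeta Z}x$ span $\C^m$. The $t$ entries of
$E_0e^{\zeta Z}x$ are therefore linearly independent entire functions of
$\zeta$. Their Wronskian is $\det E_0K_t(Z,e^{\zeta Z}x)$, and it is not
identically zero. For $k>1$, choose $x_1$ in this way, and apply induction to
$E$ followed by the quotient map modulo $\Ima EK_{s_1}(Z,x_1)$.
\end{proof}

\begin{lemma}\label{le:krylov}
Let $1\le k\le j\le m/6$, and write $j=j_1+\dots+j_k$ with integers $j_i$ that
differ by at most one. For generic $x=(x_1,\dots,x_k)$, the space
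$$M=\Ima\,[K_{j_1}(Z,x_1),\dots,K_{j_k}(Z,x_k)]$$
has dimension $j$, and $\beta_{Z^*}(M)=\min(j,\gamma_k(Z))$.
\end{lemma}

\begin{proof}
The dimension is given by Lemma~\ref{le:wronski}. Since $\beta_Z(M)\le k$,
Lemma~\ref{le:defect} gives $\beta_{Z^*}(M)\le\min(j,\gamma_k(Z))$.

For the converse, consider the $2j$-dimensional space of tuples
$c=(a_i,b_i)_{1\le i\le k}$ of polynomials with $\deg a_i,\deg b_i<j_i$. Define
a linear map on it by
$$\Phi(x)c=\sum_iE_{a_i,b_i}\,x_i.$$
Its range is $M+Z^*M$, and it depends linearly on $x$. Let $\Omega$ be the set
of $x$ for which $\dim M=j$ and $\Phi(x)$ has its largest possible rank, say
$j+\beta$. Membership in $\Omega$ is generic, and $\beta_{Z^*}(M)=\beta$ on
$\Omega$. Assuming $\beta<j$, we have to show that $\beta\ge\gamma_k(Z)$.

Let $x\in\Omega$ and $c\in\Ker\Phi(x)$. Then
\begin{equation}\label{eq:flanders}
\Phi(x')c\in\Ima\Phi(x)\quad\text{for every }x'.
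\end{equation}
This is the classical argument of Flanders \cite{F62}. Suppose that
(\ref{eq:flanders}) fails, and let the vectors $\Phi(x)c_l$ form a basis of
$\Ima\Phi(x)$. For small $\varepsilon\ne0$, the vectors
$\Phi(x+\varepsilon x')c_l$ and
$\Phi(x')c=\varepsilon^{-1}\Phi(x+\varepsilon x')c$ are independent. This
contradicts the maximality of the rank.

Taking $x'$ with a single nonzero component in (\ref{eq:flanders}), we get
$\rank E_{a_i,b_i}\le j+\beta$ for each $i$. So every nonzero pair $(a_i,b_i)$
that occurs in $\Ker\Phi(x)$, for any $x\in\Omega$, has weight at most
$(j-1)+(2j-1)<m/2$. Such pairs exist, because $\dim\Ker\Phi(x)=j-\beta>0$. By
Lemma~\ref{le:sep} they are all proportional. They are thus polynomial
multiples of one coprime pair $(a,b)$, which does not depend on $x$. Let $d$ be
its degree. We have $d<j_i$ for some $i$, hence $d\le j_i$ for all $i$.

An element of $\Ker\Phi(x)$ now has the form $(ah_i,bh_i)_i$, with
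$\deg h_i<j_i-d$ and $E_{a,b}\sum_ih_i(Z)x_i=0$. Therefore, for all
$x\in\Omega$,
$$0<j-\beta\le\dim\Ker E_{a,b}\,[K_{j_1-d}(Z,x_1),\dots,K_{j_k-d}(Z,x_k)].$$
For generic $x$, the right side equals $\max(0,\,j-kd-\rank E_{a,b})$ by
Lemma~\ref{le:wronski}. Hence $\beta\ge kd+\rank E_{a,b}\ge\gamma_k(Z)$.
\end{proof}

The last lemma says that a pair of small weight must have degree one. Its first
part adapts the classical trick of composing a rational function with its
conjugate (see \cite{KN06}). Its second part follows Liesen \cite{L07}.

\begin{lemma}\label{le:degree}
Let $m\ge2$ and $d\ne1$. Then $d+\kappa_d(Z)\ge\sqrt{m-1}$. If $Z$ is also
normal, then $d+\kappa_d(Z)>m/6$.
\end{lemma}

\begin{proof}
For $d=0$, use $\kappa_0(Z)\ge m-1$. Let $d\ge2$, and let $(a,b)$ be coprime of
degree $d$ with residual $E$ of rank $\rho=\kappa_d(Z)$. The space
$$X=\bigcap_{i=0}^{d-1}\Ker\bigl(E\,(a^ib^{d-1-i})(Z)\bigr)$$
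has codimension at most $d\rho$. For $u\in X$ and $0\le i<d$, we have
$Z^*(a^ib^{d-i})(Z)u=(a^{i+1}b^{d-1-i})(Z)u$. Thus
$(Z^*)^ib^d(Z)u=(a^ib^{d-i})(Z)u$ for $0\le i\le d$. With $r=a/b$, it follows
that
$$\bigl(Z\,\bar b(Z^*)-\bar a(Z^*)\bigr)\,b^d(Z)u=F(Z)u,\qquad
F(z)=b(z)^d\bigl(z\,\bar b(r(z))-\bar a(r(z))\bigr).$$
Here $F$ is a polynomial of degree at most $d^2+1$. It is nonzero, for otherwise
$\bar r(r(z))=z$ identically, whereas $r$ is not injective. By (\ref{eq:adj}),
$\rank F(Z)\le d\rho+\rho$. Then (\ref{eq:nonder}) gives
$m\le d^2+1+(d+1)\rho\le(d+\rho)^2+1$.

If $Z$ is normal, its eigenvalues are distinct, and $m-\rho$ of them satisfy
$\overline{r(z)}=z$. Khavinson and Neumann \cite[Theorem 1]{KN06} proved that
this equation has at most $5d-5$ solutions when $r$ is rational of degree
$d\ge2$. Hence $5(d+\rho)\ge5d+\rho>m$.
\end{proof}

\section{Displacement of MP pseudo-inverses in the worst case}
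We can now show that the bound (\ref{eq:upper}) is attained.

\begin{theorem}\label{th:main}
Let $Z$ and $N$ be nonderogatory, and let $k$ be an integer with
\begin{equation}\label{eq:range}
2\le k\le\nu/6-1-\max(\kappa(Z),\kappa(N)).
\end{equation}
Then
$$f(k)=2k+\kappa(Z)+\kappa(N).$$
This value is reached by a matrix with $\delta\{A\}=k$, which can be taken real
if $Z$ and $N$ are real.
\end{theorem}

The extremal matrices are built from Bezoutians (see \cite{HR84}). For
polynomials $p,q$ of degree at most $j$ and vectors $x\in\C^m$, $y\in\C^n$, put
$$\frac{p(s)q(t)-q(s)p(t)}{s-t}=\sum_{i,l=0}^{j-1}c_{il}s^it^l,\qquad
B_j(p,q;x,y)=K_j(Z,x)\,(c_{il})\,K_j(N^*,y)^*.$$
The last matrix is $\sum c_{il}Z^ixy^*N^l$. Left multiplication by $Z$ commutes
with right multiplication by $N$, so
\begin{equation}\label{eq:bez}
\Delta_{Z,N}B_j(p,q;x,y)=p(Z)xy^*q(N)-q(Z)xy^*p(N).
\end{equation}
If $p$ is monic of degree $j$ and $q=1$, then $(c_{il})$ is anti-triangular with
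ones on the antidiagonal, and hence invertible.

\begin{proof}[Proof of Theorem~\ref{th:main}]
By (\ref{eq:upper}), only the extremal matrix has to be found. By
Lemma~\ref{le:moebius} we may work with $\Delta$.

Put $j=\lfloor\nu/6\rfloor$. By (\ref{eq:range}), Lemma~\ref{le:sep} and
Property~\ref{pr:kappa}(i), we have $\gamma_1(Z)=1+\kappa(Z)$ and
$\gamma_1(N^*)=1+\kappa(N)$, and both are at most $j-k$. Lemma~\ref{le:krylov}
then provides cyclic vectors $x$ of $Z$ and $y$ of $N^*$ such that
$M=\Ima K_j(Z,x)$ and $M'=\Ima K_j(N^*,y)$ have dimension $j$ and
$$\beta_{Z^*}(M)=1+\kappa(Z),\qquad\beta_N(M')=1+\kappa(N).$$
The spaces $L=L_{Z^*}(M)$ and $L'=L_N(M')$ have dimension at least $k$. Let
$\Pi$ and $\Pi'$ be the orthogonal projectors onto them.

For $l=2,\dots,k$, we construct $A_l$ of rank $j+l-2$, and matrices $G_l,H_l$
with $l$ columns, such that $\Delta_{Z,N}A_l=G_lH_l^*$ and
\begin{enumerate}
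\item[(a)] $M\subset\Ima A_l$ and $M'\subset\Ima A_l^*$;
\item[(b)] $\beta_{Z^*}(\Ima A_l)+\beta_N(\Ima A_l^*)\ge l+\kappa(Z)+\kappa(N)$;
\item[(c)] $\Pi G_l$ and $\Pi'H_l$ have rank $l$;
\item[(d)] the first column $w$ of $H_l$ is cyclic for $N^*$.
\end{enumerate}

\emph{The case $l=2$.} In accordance with (\ref{eq:bez}), take
$$A_2=B_j(p,q;x,y),\qquad G_2=[p(Z)x,\,-q(Z)x],\qquad
H_2=[q(N)^*y,\,p(N)^*y].$$
Choose the coefficients of $p$ and $q$ so that $(c_{il})$ and $q(N)$ are
invertible, and $\Pi G_2$ and $H_2^*\Pi'$ have rank 2. Each of these four
conditions says that some polynomial in the coefficients does not vanish, so it
is generic as soon as it can be satisfied. The first two hold for
$(p,q)=(z^j,1)$. The third can be satisfied because the columns of $G_2$ can be
any two vectors of $M\supset L$, and the fourth for the same reason in $M'$.
Then $\Ima A_2=M$ and $\Ima A_2^*=M'$, and (a)--(d) hold.

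\emph{From $l<k$ to $l+1$.} Let $X=\Ima A_l$ and $Y=\Ima A_l^*$. Their dimension
is less than $2j$, so $X+Z^*X$ and $Y+NY$ have codimension at least 2.

For real $\tau$, consider $v=(N^*-\tau I)^{-1}w$. This is a rational function of
$\tau$, and its values span $\C^n$ by (d). A proper subspace therefore contains
it for only finitely many $\tau$. Since $l<\dim L'$, we can choose $\tau$ outside
the spectra of $Z$ and $N^*$ such that
$$v\notin Y+NY,\qquad\Pi'v\notin\Ima\Pi'H_l.$$
Next choose $u$ such that
$$u\text{ and }Z^*u\text{ are independent modulo }X+Z^*X,\qquad
\Pi(Z-\tau I)u\notin\Ima\Pi G_l.$$
The first condition is generic by Lemma~\ref{le:wronski}, applied to $Z^*$ and
the quotient map. The second is generic because $l<\dim L$ and $Z-\tau I$ is
invertible.

Set $A_{l+1}=A_l+\varepsilon uv^*$ with real $\varepsilon\ne0$. Since
$v^*(N-\tau I)=w^*$, we have $\Delta_{Z,N}A_{l+1}=G_{l+1}H_{l+1}^*$, where
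$$G_{l+1}=[\,G_l-\varepsilon ue_1^*,\ \varepsilon(Z-\tau I)u\,],\qquad
H_{l+1}=[H_l,v].$$
Property (d) is kept, and (c) holds when $\varepsilon$ is small. Since
$u\notin X$ and $v\notin Y$, we have $\Ima A_{l+1}=X\oplus\C u$ and
$\Ima A_{l+1}^*=Y\oplus\C v$. This gives (a) and the rank. When $u$ is adjoined
to $X$, the dimension of $X+Z^*X$ grows by two, so the defect grows by one. When
$v$ is adjoined to $Y$, the dimension of $Y+NY$ grows by at least one, so the
defect does not decrease. This gives (b).

\emph{Conclusion.} Let $A=A_k$. By (c), $\delta\{A\}=k$, and
$\Pi(\Delta_{Z,N}A)\Pi'=(\Pi G_k)(\Pi'H_k)^*$ has rank $k$. By (a),
$L\subset L_{Z^*}(\Ima A)$ and $L'\subset L_N(\Ima A^*)$, so the third term of
(\ref{eq:identity}) is at least $k$. Together with (b), this gives
$\delta\{A^+\}\ge2k+\kappa(Z)+\kappa(N)$. Finally, $x$, $y$, $p$, $q$ and the
vectors $u$ were subject to generic conditions only, so they can be taken real.
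\end{proof}

The condition $k\ge2$ is needed. Suppose that $Z$ and $N$ are normal and
$\delta\{A\}=1$. By (\ref{eq:defects}), $\Ima A$ is invariant under $Z$ or
$\Ima A^*$ is invariant under $N^*$. By normality, one of the two defects in
(\ref{eq:identity}) then vanishes, and
$\delta\{A^+\}\le2+\max(\kappa(Z),\kappa(N))$.

\begin{example}
A shift $S$ of order at least 2 is not normal, and $S^*S-I$ has rank one, so
$\kappa(S)=1$. Thus for close to Toeplitz and close to Hankel matrices, where
$Z$ and $N$ are shifts or transposed shifts,
$$f(k)=2k+2\qquad\text{for }2\le k\le\nu/6-2.$$
In the conclusion of \cite{C95}, the bound $2\delta\{A\}+\delta\{I\}$ is
suggested for most rectangular matrices, with $\delta\{I\}=1$ for shifts. By
Theorem~\ref{th:upper} it holds for all matrices of full rank. It fails for some
rank-deficient matrix at every $k$ in the above range.
\end{example}

\begin{example}
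Let $Z$ and $N$ be diagonal, each with distinct entries, as for Cauchy-like
matrices. Suppose that the best line or circle misses $s$ entries of $Z$, and
the best one for $N$ misses $t$ entries. Then $f(k)=2k+s+t$ in the range
(\ref{eq:range}). If $N$ is a shift instead, as for Vandermonde-like matrices,
then $f(k)=2k+s+1$ in that range.
\end{example}

We turn to the patterns and the values of $k$ that are excluded by
(\ref{eq:range}).

\begin{theorem}\label{th:order}
Let $Z$ and $N$ be nonderogatory, $\nu\ge6$ and $k\ge1$. Put
$\Gamma=\max(\gamma_k(Z),\gamma_k(N))$. Then
\begin{equation}\label{eq:lower}
f(k)\ge\min(\lfloor\nu/6\rfloor,\Gamma).
\end{equation}
Consequently $\frac1{11}\min(\nu,\Gamma)\le f(k)\le3\min(\nu,\Gamma)$.
\end{theorem}

\begin{proof}
We may again work with $\Delta$. Let $j=\lfloor\nu/6\rfloor$, and suppose first
that $k\le j$. Take $j_i$, $x_i$ and $M$ as in Lemma~\ref{le:krylov}. Factor the
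characteristic polynomial of $N$ as $p_0p_1\cdots p_k$, with monic factors and
$\deg p_i=j_i$ for $i\ge1$. Let $y_0$ be cyclic for $N^*$, and define
$y_{i+1}^*=y_i^*p_i(N)$ for $0\le i\le k$. Then $y_{k+1}=0$. Put
$$A=\sum_{i=1}^kB_{j_i}(p_i,1;x_i,y_i).$$
By (\ref{eq:bez}),
$\Delta_{Z,N}A=\sum_i\bigl(p_i(Z)x_iy_i^*-x_iy_{i+1}^*\bigr)$. The rows of this
matrix lie in the span of $y_1^*,\dots,y_k^*$, so $\delta\{A\}\le k$.

The rows $y_i^*N^l$, with $1\le i\le k$ and $0\le l<j_i$, have the form
$y_0^*F(N)$ for polynomials $F$ of distinct degrees less than $n$. They are
therefore independent. The Bezoutian coefficient matrices are invertible, so
$\Ima A=M$. Theorem~\ref{th:identity} now gives
$f(k)\ge\beta_{Z^*}(M)=\min(j,\gamma_k(Z))$. Taking adjoints shows that the
pattern $(N^*,Z^*)$ has the same function $f$, so
$f(k)\ge\min(j,\gamma_k(N))$ as well.

If $k>j$, then $f(k)\ge f(j)\ge j$, because $\gamma_j(Z)\ge\min(j,m-1)=j$. This
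proves (\ref{eq:lower}).

For the last claim, note that $j\ge\nu/11$ and $f(k)\le\nu$. If $\Gamma\ge k$,
then $f(k)\le3\Gamma$ by (\ref{eq:upperk}). Otherwise $\Gamma\ge\nu-1$, and
$f(k)\le\nu\le3\Gamma$.
\end{proof}

\begin{corollary}\label{co:dicho}
Let $Z$ and $N$ be nonderogatory, and suppose that
$$f(1)<\min\bigl(\lfloor\nu/6\rfloor,\sqrt{\nu-1}\bigr).$$
Then $\kappa(Z)$ and $\kappa(N)$ are at most $f(1)-1$, and every matrix $A$
satisfies
\begin{equation}\label{eq:dicho}
\delta\{A^+\}\le2\,\delta\{A\}+2f(1)-2.
\end{equation}
If $Z$ and $N$ are also normal, the hypothesis $f(1)<\lfloor\nu/6\rfloor$
suffices.
\end{corollary}

\begin{proof}
The hypothesis forces $\nu\ge6$. By (\ref{eq:lower}), $\gamma_1(Z)\le f(1)$. By
Lemma~\ref{le:degree}, the minimum defining $\gamma_1(Z)$ can then only be
reached at $d=1$. So $1+\kappa(Z)\le f(1)$. The same holds for $N$, and
(\ref{eq:upper}) gives (\ref{eq:dicho}).
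\end{proof}

\begin{corollary}\label{co:char}
Let $Z$ and $N$ be nonderogatory and $\nu\ge24$. The inequality
$\delta\{A^+\}\le2\,\delta\{A\}$ holds for all $A$ if and only if each of $Z$
and $N$ is normal with its spectrum on a line or a circle. The two curves need
not be the same.
\end{corollary}

\begin{proof}
By Property~\ref{pr:kappa}(iii), the condition means
$\kappa(Z)=\kappa(N)=0$. It is sufficient by (\ref{eq:upper}). Conversely, the
inequality gives $f(1)\le2$ and $f(2)\le4$. Corollary~\ref{co:dicho} yields
$\kappa(Z),\kappa(N)\le1$, so $k=2$ satisfies (\ref{eq:range}). Then
$4+\kappa(Z)+\kappa(N)=f(2)\le4$.
\end{proof}

\begin{example}
Let $Z$ and $N$ be diagonal, each with distinct entries, and let $\nu\ge6$.
Suppose that the entries of $Z$ lie on an ellipse that is not a circle. A line
or a circle contains at most four of them, so $\kappa(Z)\ge m-4$. By
Corollary~\ref{co:dicho}, some matrix of displacement rank at most one has a
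pseudo-inverse of displacement rank at least $\lfloor\nu/6\rfloor$.
\end{example}

\begin{example}
For matrices that are not normal, the square root in Corollary~\ref{co:dicho}
has the right order. Let $p\ge53$, $m=p(p+1)$ and
$Z=N=Z_1\oplus\dots\oplus Z_p$. Here $Z_i$ has order $p+1$, its subdiagonal
entries are equal to the integer $i$, its upper right entry is $i^{2-p}$, and
its other entries are zero. The eigenvalues of $Z_i$ are the $(p+1)$th roots of
$i^2$, so $Z$ is invertible and nonderogatory.

We have $Z_i^{p+1}=i^2I$, and $Z_i^*Z_i-i^2I$ has rank at most one. Hence
$\rank(Z^*-Z^p)\le p$, and the pair $(z^p,1)$ has weight at most $2p$. By
Lemma~\ref{le:sep}, coprime pairs not proportional to it have weight at least
$p^2-p$. Thus
$$\min(kp,\,p^2-p)\le\gamma_k(Z)\le kp+p.$$
Now (\ref{eq:upperk}) gives $f(1)\le4p+1\le4\sqrt m+1$, while (\ref{eq:lower})
gives $f(9)\ge9p>16+2f(1)$. So (\ref{eq:dicho}) fails for this pattern.
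\end{example}

\section{Concluding remarks}
The displacement rank of the MP pseudo-inverse has been expressed by an identity
valid for every pattern. For nonderogatory patterns, its worst case has been
computed exactly in the range (\ref{eq:range}), and within a constant factor
elsewhere. The constants 6, 11 and 24 have not been optimized.

Some questions remain. The exact value of $f(1)$ is not determined here. For
derogatory patterns, such as block shifts, the identity and the upper bounds of
section 3 apply, but our lower bounds do not. Finally, the results concern exact
ranks. It would be useful to know how the singular values of the displaced
matrix $D_{N,Z}A^+$ decay when the spectra of $Z$ and $N$ are only close to
lines or circles.

\end{document}
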